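\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\kd}{$k$d-tree}
\newcommand{\Sort}{\mathit{Sort}}
\newcommand{\lc}{\mathit{lc}}
\newcommand{\rc}{\mathit{rc}}
\newcommand{\Build}{\textsc{Build}}
\newcommand{\Split}{\textsc{Split}}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf\boldmath #1}}

\title{Parallel \kd s without Sampling or Sieving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Men, Shen, Gu and Sun proved that a weight-balanced \kd{} on $n$ points can be built in $O(n\log n)$ work, $O(\log^2 n)$ span and $O((n/B)\log_M n)$ cache complexity, with high probability. Here $M$ is the cache size and $B$ is the block size. We give a simpler proof, in the same setting of constant dimension and a tall cache. It rests on the observation that, in the classical grid method for sequential bulk loading, every split can be carried out by parallel scans. The resulting algorithm is deterministic and cache-oblivious, and it splits at exact medians. Its analysis is one count and one geometric series. We also derive their amortized bounds for batch updates deterministically, for a constant balancing parameter and batches of size $O(n)$.
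\end{abstract}

\section{Introduction}

A \kd{}~\cite{bentley} organizes points in $\mathbb R^D$ by repeatedly cutting them at a median coordinate. It is a standard index for nearest-neighbor and orthogonal range queries. On a multicore machine one would like to build it with little work, short span and few cache misses. Partitioning the points level by level meets the first two goals, but it reads the whole input once per level.

Men, Shen, Gu and Sun~\cite{pkd} met all three goals with their Pkd-tree. Their main theorem~\cite[Thms.~3.3 and~3.4]{pkd} gives $O(n\log n)$ work, $O((n/B)\log_M n)$ cache complexity and $O(\log^2 n)$ span, with high probability. They choose $\Theta(\log M)$ levels of splitters from a random sample, so the proof needs a concentration bound and a separate analysis of the tree height. They then move the points by a \emph{sieving} procedure, based on a matrix of counts and its transpose. Finally, to reach polylogarithmic span, they redesign the sieve using the internals of a parallel sorting algorithm.

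\textbf{We show that none of these steps is needed to prove the theorem: ordinary sorting and scanning suffice.} Throughout, $D$ is constant and the cache is tall, that is, $M=\Omega(B^2)$.

\myparagraph{Construction.}
We use the \emph{grid method} from sequential external-memory algorithms~\cite{framework,bkd,co}. Cut the points into $t$ slabs of nearly equal size in each dimension, and group them by grid cell. A splitting hyperplane passes through only one slab, so a split has to touch only about $n/t$ points. All other cells go to the left or to the right as a whole, by copying a pointer. Thus $\log t$ levels of the tree cost one pass over the data in total. The grid method is not ours. Our contribution is to implement each split by parallel scans, in $O(\log n)$ span. With $t$ a small power of $n$, this proves the theorem (Thm.~\ref{thm:build}).

The conclusion is somewhat stronger than that of~\cite{pkd}. The bounds hold in the worst case and the tree is perfectly balanced. The algorithm does not know $M$ or $B$, and $M$ need not be polylogarithmic in $n$ or larger. The only outside result used, apart from scans, is parallel sorting. To show that no difficulty is hidden there, Appendix~\ref{app:sort} gives a short cache-aware sort that suffices under the assumptions of~\cite{pkd}.

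\myparagraph{Updates.}
Like~\cite{pkd}, we rebuild a subtree when it loses its weight balance. Here too the sieve can be dropped, since pushing the batch down one level at a time is already within the target bound. For a constant balancing parameter and a batch of size $m=O(n)$, we obtain $O(\log^2 n)$ span, with amortized $O(\log^2 n)$ work and $O(\log(n/m)+(\log n\log_M n)/B)$ cache complexity per point (Thm.~\ref{thm:update}). These are the bounds of~\cite[Thm.~4.1]{pkd}.

\myparagraph{Scope.}
We prove the bounds with a different algorithm, and do not reanalyze the one implemented in~\cite{pkd}. Our hidden constants grow faster with $D$ than theirs, and we make no claim about practical speed.

\section{Preliminaries}

We write $\log x$ for $\max\{1,\log_2 x\}$ and $\log_M x$ for $\max\{1,\log_2 x/\log_2 M\}$. We set $\Sort(n)=1+(n/B)\log_M n$.

\myparagraph{Computational Model.}
We use binary fork-join parallelism. The \emph{work} counts all operations, and the \emph{span} is the length of the longest chain of dependent operations. The \emph{cache complexity} counts the block transfers of the sequential, depth-first execution on an ideal cache of $M$ words with blocks of $B$ words~\cite{frigo}. Temporary arrays are kept on a stack. We assume $M=\Omega(B^2)$, an assumption that enters~\cite{pkd} through the matrix transpose of~\cite{bgs}.

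By a \emph{scan} we mean a copy, a reduction, a prefix sum, an order-preserving filter, or a two-way partition of an array. On $s$ records, a scan takes $O(1+s)$ work and space, $O(\log s)$ span and $O(1+s/B)$ cache complexity~\cite{bgs}. We also use the following.

\begin{fact}[Sorting~\cite{bgs}; see also~\cite{spms}]\label{fact:sort}
If $M=\Omega(B^2)$, then $s$ records of $O(1)$ words can be comparison-sorted, deterministically and cache-obliviously, in $O(s\log s)$ work, $O(\log^2 s)$ span and $O(\Sort(s))$ cache complexity. The sequential execution uses $O(s)$ space.
\end{fact}

\myparagraph{The $k$d-Tree.}
The dimension $D$ and the leaf capacity $\phi\ge1$ are constants. Ties between coordinates are broken lexicographically, and then by identifiers, so we may assume that coordinates are distinct in each dimension. An interior node $v$ stores a \emph{splitter} $\langle d,x\rangle$. Its points with $d$-th coordinate below $x$ belong to the left child $v.\lc$, and the others to the right child $v.\rc$. Every node also stores its number of points $|v|$.

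The splitting dimension may be chosen by any constant-time rule that depends on the depth of the node and the bounding box of its points. This covers both the cyclic rule and the widest-dimension rule. Given the rule, the \emph{median tree} of a set $Q$ is a leaf if $|Q|\le\phi$. Otherwise its root splits at the point of rank $\lfloor|Q|/2\rfloor+1$, and both subtrees are median trees. Siblings then differ in size by at most one, and the height is at most $\lceil\log_2|Q|\rceil$.

We store a newly built tree in preorder. A subtree with $s$ points receives $2s-1$ consecutive slots, each large enough for any one node. An interior node takes the first slot and hands the rest to its children, and a leaf keeps all of its $O(1)$ slots. So the address of every node is known when it is created.

\section{Parallel Algorithm for Tree Construction}

\subsection{Algorithm Description}

Alg.~\ref{alg:build} builds $\lambda$ levels of the tree in one \emph{round} and then recurses. For a round on $n$ points, let
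\[
\gamma=\frac1{2D+2},\qquad \lambda=\lceil\gamma\log n\rceil,\qquad t=2^\lambda,
\qquad\text{so that}\quad t^{D+1}\le 2^{D+1}\sqrt n .
\]
In each dimension $d$ we keep a sorted copy $P_d$ of the input and cut it into $t$ \emph{slabs}, each of at most $\lceil n/t\rceil$ consecutive points. The \emph{cell} of a point is the vector of its $D$ slab numbers. One more sort brings the points of each cell together.

During the round, the point set $Q$ of a node is represented by a \emph{table} with one entry for each of the $t^D$ cells. The entry describes a \emph{run}: a contiguous, possibly empty piece of the array $P$ that holds exactly the points of $Q$ in that cell. It records the position, length and bounding box of the run. The size and the bounding box of $Q$ can therefore be computed from the table alone. The depth and the address of the current node are passed implicitly.

\begin{algorithm}[t]
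\small
\caption{Parallel construction of the median tree}\label{alg:build}
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{}{}
\Fn{\upshape\Build$(P)$}{
  \lIf{$|P|\le\phi$}{\Return a leaf holding $P$}
  Compute $\lambda$ and $t$ from $n=|P|$\;
  \For{$d=1,\dots,D$}{
    Sort $P$ in dimension $d$, label each point with its slab number, and copy $P$ to $P_d$\;
  }
  Sort $P$ by cell, and let $G$ be the table of the resulting runs\;
  \Return \Split$(G,\lambda)$\;
}
\Fn{\upshape\Split$(G,h)$, where $G$ represents the set $Q$}{
  \lIf{$h=0$ or $|Q|\le\phi$}{\Return \Build(the concatenation of the runs of $G$)}
  Compute the bounding box $R$ of $Q$, choose the dimension $d$, and let $r=\lfloor|Q|/2\rfloor+1$\;
  Add up run lengths to get the number $q_i$ of points of $Q$ in each slab $i$ of dimension $d$\;
  Find $j$ with $a<r\le a+q_j$, where $a=q_1+\dots+q_{j-1}$\;
  Filter slab $j$ of $P_d$ by $R$, and let $x$ be the $d$-th coordinate of the $(r-a)$-th survivor\label{ln:median}\;
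  Create tables $G_L,G_R$. Enter the runs of slabs before $j$ in $G_L$, and of slabs after $j$ in $G_R$\;
  Partition each run of slab $j$ around $x$, in parallel and each within its own piece of $P$. Enter the two parts, with their lengths and boxes, in $G_L$ and $G_R$\label{ln:cut}\;
  \Return a node $\langle d,x\rangle$ with children \Split$(G_L,h-1)$ and \Split$(G_R,h-1)$, built in parallel\;
}
\end{algorithm}

\subsection{Theoretical Analysis}

We first analyze one round, and then sum over the rounds.

\begin{lemma}[One round]\label{lem:round}
On $n>\phi$ points, a round builds the first $\lambda$ levels of the median tree and makes $O(\sqrt n)$ recursive calls to \Build. Apart from these calls and $D+1$ sorts, it takes $O(n)$ work, $O(\log^2 n)$ span and $O(\sqrt n+n/B)$ cache complexity.
\end{lemma}

\begin{proof}
The set $Q$ of a node consists of the points of $P$ in the axis-parallel region defined by the splitters above it. This region contains the bounding box $R$, so $Q=P\cap R$. Hence the survivors on line~\ref{ln:median} are exactly the points of $Q$ in slab $j$, in sorted order, and the chosen point has rank $r$ in $Q$. Earlier slabs lie below $x$ and later slabs lie above it, so $G_L$ and $G_R$ represent the two children. Parallel calls own disjoint runs and only read the arrays $P_d$, so there are no races.

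We compute the first table by comparing neighbors in $P$ to find the ends of the runs, and then reducing over each run. Together with the labeling, this takes $O(t^D+n)$ work, $O(\log n)$ span and $O(t^D+n/B)$ transfers.

Consider a call to \Split. Its table operations are copies, reductions and prefix sums over $O(t^D)$ entries, and we charge one transfer for each operation. Its remaining steps apply $O(1)$ scans to each of at most $t^D+1$ arrays of total length $O(\lceil n/t\rceil)$. Indeed, lines~\ref{ln:median} and~\ref{ln:cut} stay within one slab, and a concatenation involves at most $\max\{\phi,\lceil n/2^\lambda\rceil\}$ points. So, even starting from an empty cache, the call itself takes
\[
O(t^D+n/t)\text{ work},\qquad O(\log n)\text{ span},\qquad O\bigl(t^D+n/(tB)\bigr)\text{ transfers}.
\]
There are fewer than $2t$ such calls, on $\lambda+1=O(\log n)$ levels. The lemma follows because $t^{D+1}=O(\sqrt n)$.
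\end{proof}

\begin{theorem}[Construction]\label{thm:build}
Let $D$ be constant and $M=\Omega(B^2)$. Alg.~\ref{alg:build} builds the median tree of $n$ points, deterministically and cache-obliviously, in $O(n\log n)$ work, $O(\log^2 n)$ span and $O(\Sort(n))$ cache complexity.
\end{theorem}

\begin{proof}
Correctness follows from Lemma~\ref{lem:round} by induction. Each of the at most $n$ calls that return a leaf takes constant work, so consider the other calls to \Build.

Let $\beta=1-\gamma/2<1$. A median split leaves at most $2/3$ of the points on either side. Thus a round on $s$ points passes at most $(2/3)^\lambda s\le2^{-\lambda/2}s\le s^\beta$ points to each subsequent round. Consequently, the rounds at recursion depth $i$ have disjoint inputs, whose sizes $s$ satisfy
\begin{equation}\label{eq:decay}
\log s\le\beta^i\log n .
\end{equation}
By Lemma~\ref{lem:round} and Fact~\ref{fact:sort}, depth $i$ contributes $O(\beta^i n\log n)$ work and $O(\beta^{2i}\log^2 n)$ span. Summing over $i$ gives the first two bounds.

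For the cache complexity, fix a small constant $c>0$, and say that a call on $s$ points is \emph{large} if $s>\max\{\phi,cM\}$. For a large call, the tall cache gives $\sqrt s=O(s/B)$, so its round takes $O((s/B)\log s/\log M)$ transfers. By~\eqref{eq:decay}, the total for large calls is
\[
\sum_{i\ge0}O\Bigl(\beta^i\,\frac nB\,\frac{\log n}{\log M}\Bigr)=O(\Sort(n)).
\]
Any other call, together with its descendants, works in $O(s)$ words that form three contiguous regions: its input, its output and the top of the stack. These fit in the cache, so it takes $O(1+s/B)$ transfers. The outermost such calls have disjoint inputs, so their terms $s/B$ sum to at most $n/B$. Their terms $1$ are absorbed by the cost of their parents, since a large call on $s$ points makes only $O(\sqrt s)$ calls. If the first call is not large, the whole cost is $O(1+n/B)$.
\end{proof}

The median tree is as balanced as rounding allows and has height at most $\lceil\log_2 n\rceil$. So Thm.~\ref{thm:build} gives~\cite[Thm.~3.4]{pkd}, along with the stronger of the two height guarantees in~\cite[Lem.~3.2]{pkd}. It also gives the $O(M^\epsilon\log_M n)$ span of~\cite[Thm.~3.3]{pkd}, which is derived there under the assumption $\log^2 n=O(M^\epsilon)$.

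\section{Parallel Algorithms for Batch Updates}

Fix a balancing parameter $0<\alpha<1/2$, and let $\Delta_v=\bigl||v.\lc|-|v.\rc|\bigr|$. A leaf is \emph{valid} if it holds at most $\phi$ points. An interior node $v$ is \emph{valid} if $|v|>\phi$ and
\[
\Delta_v\le\max\{1,\,2\alpha|v|\}.
\]
This is the weight-balance condition of~\cite{pkd}, with an allowance for rounding. All nodes of a median tree are valid, and we restore validity after every batch. Each child of a valid node $v$ is nonempty and has at most $\rho|v|$ points, where $\rho=\max\{2/3,\,1/2+\alpha\}<1$. So the height is $O(\log n)$.

\subsection{Batch Insertion and Deletion}

A batch is a set of $m\ge1$ points to be inserted or deleted. Both kinds are handled by the same two passes.

\myparagraph{Routing.}
Starting at the root, mark the current node, partition its share of the batch by its splitter, and recurse in parallel on the nonempty parts. At a leaf, compare the arriving points with the at most $\phi$ stored points, using $O(1)$ scans. Discard insertions of present points and deletions of absent points, and apply the rest. A leaf that overflows keeps, for now, a pointer to its new points. Recompute the sizes on the way back up.

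\myparagraph{Repair.}
Traverse the marked nodes from the root in parallel, clearing the marks. On reaching an invalid node, copy the points of its subtree to an array and replace the subtree by the result of \Build. The stored sizes tell each leaf where to write its points.

\smallskip
Unmarked nodes have not changed, and a rebuild changes the size of no ancestor. Hence all nodes are valid afterwards.

\subsection{Theoretical Analysis}

\begin{theorem}[Updates]\label{thm:update}
Let $D$ and $0<\alpha<1/2$ be constant, and let $M=\Omega(B^2)$. Start from a tree made by Alg.~\ref{alg:build}. A batch of $m=O(n)$ insertions or deletions, applied when the tree has $n$ points, takes $O(\log^2 n)$ span. Its amortized cost per point is $O(\log^2 n)$ work and $O(\log(n/m)+(\log n\log_M n)/B)$ cache complexity. All bounds are deterministic.
\end{theorem}

\begin{proof}
Routing performs $O(1)$ scans per node on $O(\log n)$ levels, and repair makes at most one rebuild on any root-to-leaf path. With Thm.~\ref{thm:build}, this gives the span bound. The remaining costs come from three sources.

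\emph{Traversal.} Group the nodes by their size before the update, putting sizes in $(\rho^{j+1}n,\rho^jn]$ into class $j$. Two nodes of one class never lie on a common root-to-leaf path, so they hold disjoint point sets. Class $j$ therefore has at most $\rho^{-j-1}$ nodes, and at most $m$ of them are marked. Summing $\min\{m,\rho^{-j-1}\}$ over $0\le j\le\log_{1/\rho}n$ shows that $O(m\log(n/m))$ nodes are marked. The scans have total length $O(m\log n)$. So the two passes, without the rebuilds, take $O(m\log n)$ work and $O(m\log(n/m)+(m\log n)/B)$ transfers.

\emph{Collecting points.} Suppose $v$ is rebuilt. Let $s$ be its new size, and let $m_v\ge1$ be the number of batch points that reached it. Rebuilt subtrees are disjoint, so $\sum m_v\le m$. The subtree of $v$ has $O(s+m_v)$ nodes, which we read in preorder. Call two nodes that are consecutive in preorder but not adjacent in memory a \emph{break}. If the subtree contains $b$ breaks, collecting its points takes $O(s+m_v)$ work and $O(b+m_v+s/B)$ transfers. The initial tree has no breaks, and the rebuild removes these $b$ breaks and creates at most two. So the term $b$ amortizes to $O(1)$ per rebuild.

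\emph{Rebuilding.} We treat work and cache complexity together. For work, let $C(s)=s\log s$ and $L=\log n$. For cache complexity, let $C(s)=(s/B)\log_M s$ and $L=(\log_M n)/B$. In both cases $C$ is increasing, $C(0)=0$, and $C$ has slope $O(L)$ on $[0,(n+m)/\alpha]$. By the previous paragraph and Thm.~\ref{thm:build}, rebuilding $v$ has amortized cost $O(m_v+C(s))$. We pay for $C(s)$ with the potential
\[
\Phi=\sum_{v\text{ interior}}C(e_v/\alpha),\qquad\text{where } e_v=\max\{0,\Delta_v-1\}.
\]
It is zero on a median tree. Each batch point changes $e_v$ by at most one at each of $O(\log n)$ nodes, so routing raises $\Phi$ by $O(mL\log n/\alpha)$. A rebuild zeroes the terms of its own subtree and changes no other term.

If $v$ is rebuilt because $\Delta_v>\max\{1,2\alpha s\}$, then $e_v\ge\Delta_v/2>\alpha s$, so $\Phi$ drops by at least $C(s)$. Otherwise $v$ is an overflowing leaf, or an interior node with at most $\phi$ points. Then $s\le\phi+m_v$, and $C(s)=O(m_vL)$. The rebuilds of a batch thus have amortized cost $O(m+mL\log n/\alpha)$. Adding the traversal cost and dividing by $m$ proves the theorem.
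\end{proof}

For nonconstant $\alpha$ with $1/n\le\alpha\le1/6$, the same proof multiplies the terms $\log^2 n$ (in the work) and $(\log n\log_M n)/B$ by $1/\alpha$, as in~\cite{pkd}. For batches larger than $O(n)$, it applies with $n+m$ in place of $n$.\footnote{The appendix of~\cite{pkd} restates the update theorem with span $O(\log n\log_M n)$, appealing to a construction theorem that gives $O(\log^2 n)$. We prove the statement in the main text of that paper.}

\section{Related Work}

The closest earlier work is on sequential bulk loading. The grid method is due to Agarwal, Arge, Procopiuc and Vitter~\cite{framework}, and is also used in the Bkd-tree~\cite{bkd}. These algorithms count the points in a grid, locate the slab that contains the median, and read only that slab. Agarwal, Arge, Danner and Holland-Minkley~\cite{co} build a \kd{} cache-obliviously within the sorting bound, by constructing $\Theta(\log n)$ levels at the cost of one sort. Alg.~\ref{alg:build} takes both ideas from these papers, which do not bound the span. What we add is the parallel implementation by tables of runs, and with it a short proof of the theorem of~\cite{pkd}.

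Among parallel algorithms, sampled splitters appear in~\cite{mpc,writeeff,pkd}, and the sieve has since been applied to orth-trees~\cite{psi}. Yesantharao et al.~\cite{bdl} give a parallel construction with exact medians, which they analyze for work and span but not for cache complexity. They also route batch deletions by binary partitions, as we do.

Partial rebuilding goes back to Overmars~\cite{overmars}, and a potential based on the size difference of siblings is standard in its analysis; see also~\cite{scapegoat}. The $O(m\log(n/m))$ bound on the union of $m$ search paths is also known; see, for example,~\cite{join}. Applying partial rebuilding to parallel batches, with the bounds of Thm.~\ref{thm:update}, is due to~\cite{pkd}.

\section{Conclusion}

In constant dimension and with a tall cache, the construction and update bounds of the Pkd-tree need neither randomization nor a special distribution procedure. After $D+1$ sorts, an exact median split touches only one slab and can be done by scans. This yields a constant fraction of the levels of the tree, and the costs of the later rounds decrease geometrically.

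\appendix
\section{Proof for Cache-Aware Sorting}\label{app:sort}

This appendix is not needed if one accepts Fact~\ref{fact:sort}. The algorithm of~\cite{pkd} knows $M$, and its analysis assumes $\log^2 n=O(M^\epsilon)$ for some $\epsilon<1/2$, which implies $M=\Omega(\log^4 n)$. In that setting, multiway mergesort~\cite{av} with regularly spaced pivots~\cite{psrs} can replace Fact~\ref{fact:sort}. Thms.~\ref{thm:build} and~\ref{thm:update} then keep their bounds, but the algorithms become cache-aware. We use only the textbook parallel merge of two sorted arrays, which takes linear work and space and logarithmic span~\cite{jaja}.

\begin{lemma}
Suppose that $M$ is known, $M=\Omega(B^2)$ and $M=\Omega(\log^4 n)$. Then $s=O(n)$ records can be sorted deterministically within the work, span, cache and space bounds of Fact~\ref{fact:sort}.
\end{lemma}

\begin{proof}
Break ties by input position. Fix a small constant $c>0$, and let $k=\lceil M^{1/8}\rceil$ and $\ell=\lfloor cM/k\rfloor$. We may assume that $M$ exceeds a suitable constant, since otherwise $n=O(1)$. If $s\le cM$, run binary mergesort, which stays in the cache and meets the bounds. Otherwise sort $k$ nearly equal parts recursively, and merge them as follows.

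Take every $\ell$-th record of each part as a pivot, and binary-search for every pivot in every part. This takes $O(\log s)$ span, and the number of operations is
\[
O\bigl((s/\ell)\,k\log n\bigr)=O\bigl(sk^2\log n/M\bigr)=O(s/\sqrt M)=O(s/B).
\]
If part $i$ has $r_i$ records no larger than a pivot, then that pivot has rank $\sum_i r_i$ among all records and rank $\sum_i\lfloor r_i/\ell\rfloor$ among the pivots. So the searches also put the pivots in order.

The pivots cut the output into $O(s/\ell)$ pieces. Each piece takes a slice of at most $\ell$ records from each part, so it has at most $cM$ records and fits in the cache. For all pieces in parallel, copy the $k$ slices to a buffer, merge them in $\lceil\log k\rceil$ pairwise rounds, and write out the result. There are $O(sk/\ell)=O(s/B)$ slices in total. The whole merge therefore takes $O(s\log k)$ work, $O(\log k\log s)$ span, $O(s/B)$ transfers and $O(s)$ space.

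The recursion has $O(\log s/\log k)=O(\log_M s)$ levels. Its base cases have at least $\ell=\Omega(B)$ records each, so together they take $O(s/B)$ transfers. Summing over the levels gives the stated bounds.
\end{proof}

\end{document}
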